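# A short convergence proof for fixed point label attribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** The Fixed Point Label Attribution (FiPLA) Algorithm of Bompaire, Désir and Heymann learns the value of a display from rewards given to whole sequences of displays. Their main theoretical result says that the idealized algorithm converges, and that from a positive start its limit is the additive attribution.

**Methodology/results:** We prove this result from scratch. One application of $\ln z\le z-1$ gives a known inequality between two valuations. Applied at the best point in the closure of the trajectory, the inequality yields convergence. Applied at the additive valuation, it identifies the limit. The proof needs no surrogate function, no optimality condition and no monotonicity of the objective.

**Managerial implications:** The additive valuation is recovered exactly when the initial valuation is positive on every display with a positive lift.

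**Key words:** label attribution, EM algorithm, relative entropy

## 1. Introduction

A bidder in display advertising buys displays one at a time but is rewarded for sequences of them. Bompaire et al. (2024) bridge this gap by alternating two operations. Each reward is divided among its displays in proportion to their current values, and each value is then replaced by the average share received. Proposition 2 of their paper (numbered as in the arXiv version) states that the procedure converges and, from a positive start, credits every display with its marginal contribution. They add that convergence itself does not require a positive start.

*The purpose of this paper is to derive all of these assertions from one elementary inequality.*

### 1.1. Connection to the EM algorithm

The procedure is a special case of the iteration of Richardson (1972) and Lucy (1974), also known as the EM algorithm for Poisson models. Its matrix records which sequences are prefixes of which others. A new proof should therefore be compared with the shortest proofs in that literature as well as with the original one.

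### 1.2. Motivating example

Suppose that the sequences $[x]$ and $[x,y]$ are equally likely and earn $1$ and $2$. If $y$ receives the label $t\in[0,2]$, then $x$ and $y$ are valued at $(3-t)/2$ and $t$, and the next label of $y$ is $4t/(3+t)$. The additive attribution $t=1$ is a fixed point, but so is the first touch attribution $t=0$. Knowing that each step weakly improves a concave objective therefore does not determine the limit. A proof must use the positivity of the start.

### 1.3. Contribution

**A shorter proof.** The general convergence proofs discussed below first show that the objective is monotone, and then compare the iterates with a cluster point. We instead take the point with the best objective value in the closure of the trajectory. It is at least as good as every iterate by definition, so no monotonicity is needed. We also obtain the comparison inequality in a single step. The table lists what each proof uses besides compactness and telescoping.

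| Proof | Ingredients |
|---|---|
| Bompaire et al. (2024) | A surrogate function, its tangency and minorization, its first order conditions, and a cited convergence principle |
| Zhao (2022) | Karush–Kuhn–Tucker conditions, Cover's ascent inequality, a second Jensen inequality, and Pinsker's inequality |
| Byrne and Lee (2015) | Two Pythagorean identities, the log-sum inequality, and monotonicity of the objective |
| This paper | $\ln z\le z-1$ |

**Histories of unbounded length.** The original proof takes the set of histories to be finite, and so does our main proof. Since the model also allows sequences of arbitrary length, we treat that case separately under a moment condition.

**Agenda.** Section 2 reviews earlier proofs. Section 3 sets up the procedure, and Section 4 states the results. The complete main proof is in Appendices A.1 and A.2, and the extension is in Appendix A.3.

## 2. Related Work

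The convergence theory of this iteration goes back to Cover (1984), Csiszár and Tusnády (1984) and Vardi et al. (1985). Shorter treatments were given by Iusem (1992) and Zhao (2022).

The closest work is Byrne and Lee (2015, Section 11.2). Our Lemma 1 is a weakened form of their inequality (11.6), which descends from the five-point property of Csiszár and Tusnády. We also borrow their idea of measuring the distance to the image of the comparison point. The telescoping step is classical. To the best of our knowledge, the new elements of the main proof are the choice of the comparison point and the one-step derivation of the lemma.

For a nonsingular system with a strictly positive solution and a positive start, Chae and Walker (2016, Theorem 2.1) need only Jensen's inequality and telescoping. Here this corresponds to every display having a strictly positive lift. In that special case their argument is as short as ours, and we claim no improvement. It relies on an exact solution and a positive start, so it does not give convergence for arbitrary rewards and initial labels.

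In infinite dimension, Haltmeier et al. (2008) assume that the solution has finite relative entropy with respect to the start. Our extension avoids this assumption by truncating histories. None of the results in this section is used in our proofs.

## 3. The Label Attribution Problem

### 3.1. Model and notations

A *history* is a nonempty finite sequence of displays from a finite set $\mathcal X$. A random history $H$ has law $\mathbb P$ and support $\mathcal H$. We write $|h|$ for the length of $h$, and $g\preccurlyeq h$ when $g$ is a nonempty prefix of $h$, possibly $h$ itself. As in Bompaire et al. (2024), $\mathcal H$ is closed under taking nonempty prefixes. It is finite except in Section 4.3 and Appendix A.3.

**Reward.** Each history has an expected reward $R(h)\ge0$. We put $r=\mathbb E[R(H)]$.

**Valuation.** A *valuation* is a function $v:\mathcal H\to[0,\infty)$, where $v(g)$ is the value of the last display of $g$ given the earlier ones. In the original notation, $v(h+[x])=V(x|h)$. Let

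$$
w(g)=\mathbb P(H\succcurlyeq g),\qquad S_v(h)=\sum_{g\preccurlyeq h}v(g),\qquad \|v\|=\sum_g w(g)v(g)=\mathbb E[S_v(H)].
$$

We call $v$ *admissible* if $S_v(h)>0$ whenever $R(h)>0$.

### 3.2. Label attribution

A *label attribution* $\mu$ consists of numbers $\mu(g,h)\ge0$, for $g\preccurlyeq h$, with $\sum_{g\preccurlyeq h}\mu(g,h)=R(h)$. Its *associated valuation* is $V^\mu(g)=\mathbb E[\mu(g,H)\mid H\succcurlyeq g]$. The array $\pi(g,h)=\mathbb P(h)\mu(g,h)$ therefore has marginals

$$
\sum_{g\preccurlyeq h}\pi(g,h)=\mathbb P(h)R(h),\qquad \sum_{h\succcurlyeq g}\pi(g,h)=w(g)V^\mu(g). \tag{1}
$$

Summing these gives $\|V^\mu\|=r$. Moreover, $V^\mu$ is admissible: if $R(h)>0$, then $\mu(g,h)>0$ for some $g\preccurlyeq h$, and so $V^\mu(g)>0$.

For admissible $v$, let $\rho_v(h)=R(h)/S_v(h)$, with $\rho_v(h)=0$ when $R(h)=0$. The proportional label attribution is $\mu_v(g,h)=v(g)\rho_v(h)$. We denote its associated valuation by $Tv$, so that

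$$
Tv(g)=v(g)\,m_v(g),\qquad m_v(g)=\frac1{w(g)}\sum_{h\succcurlyeq g}\mathbb P(h)\rho_v(h). \tag{2}
$$

The maps $v\mapsto\mu_v$ and $v\mapsto Tv$ are continuous on the set of admissible valuations.

Given any label attribution $\mu^{(0)}$, the FiPLA procedure is

$$
v_1=V^{\mu^{(0)}},\qquad \mu^{(k)}=\mu_{v_k},\qquad v_{k+1}=Tv_k\qquad(k\ge1).
$$

Each $v_k$ is an associated valuation, so it is admissible and satisfies $\|v_k\|=r$. In particular, the procedure is well defined.

## 4. The Additive Valuation

The *additive valuation* is $V^{\sf FP}(g)=R(g)-R(g^-)$, where $g^-$ is $g$ without its last display and $R(\varnothing)=0$. Its sum along $h$ is $R(h)$, so the *additive attribution* is $\mu^{\sf FP}(g,h)=V^{\sf FP}(g)$.

### 4.1. A measure of convergence

For $s,t\ge0$, let $d(s,t)=s\ln(s/t)-s+t$, with $d(0,t)=t$, and $d(s,0)=\infty$ if $s>0$. For fixed $s$, the function $d(s,\cdot)$ is continuous with values in $[0,\infty]$. It decreases strictly to $0$ on $[0,s]$ and increases strictly afterwards. Hence $d(s,t_k)\to0$ if and only if $t_k\to s$. Define

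$$
D(u,v)=\sum_g w(g)\,d\big(u(g),v(g)\big),\qquad L(v)=\sum_h\mathbb P(h)\,d\big(R(h),S_v(h)\big).
$$

The loss $L(v)$ is finite exactly when $v$ is admissible. Up to a constant, $-L$ is the objective used by Bompaire et al. (2024).

**Lemma 1.** *For all admissible valuations $u$ and $v$,*

$$
D(Tu,Tv)+L(v)\le D(Tu,v)+L(u).
$$

In particular, if $u$ fits the rewards at least as well as $v$, then updating $v$ does not move it away from $Tu$.

### 4.2. Convergence of the algorithm

**Proposition 1** (Bompaire et al. 2024, Proposition 2). *For every reward function $R\ge0$ and every initial label attribution $\mu^{(0)}$, the sequences $v_k$ and $\mu^{(k)}$ converge. If $v_1>0$ and $V^{\sf FP}\ge0$ on $\mathcal H$, their limits are $V^{\sf FP}$ and $\mu^{\sf FP}$.*

The condition $V^{\sf FP}\ge0$ is implicit in the original statement, where valuations and labels are nonnegative by definition. It is also necessary, since a limit of nonnegative labels is nonnegative.

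**Remark.** Positivity of $v_1$ serves only to make $D(TV^{\sf FP},v_1)$ finite. By (2), it suffices that $v_1(g)>0$ wherever $V^{\sf FP}(g)>0$. This weaker condition is also necessary, because a zero coordinate stays zero.

### 4.3. Additional properties

**Unbounded histories.** The conclusion for positive starts extends to infinite supports.

**Proposition 2.** *Let $\mathcal H$ be infinite. Suppose that $\mathbb E[R(H)\ln(1+R(H))]<\infty$ and $v_1>0$. Then $v_k$ and $\mu^{(k)}$ converge coordinatewise. If $V^{\sf FP}\ge0$, their limits are $V^{\sf FP}$ and $\mu^{\sf FP}$.*

The moment condition says that the original objective is finite at $V^{\sf FP}$. It holds, for instance, whenever rewards are bounded.

## 5. Conclusion

The convergence theorem for FiPLA follows from two applications of one inequality. The first gives convergence from every start, and the second shows that a positive start leads to the additive attribution. Like the original theorem, these results concern exact conditional expectations and do not cover an approximate or regularized prediction step.

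## References

Bompaire M, Désir A, Heymann B (2024) Fixed point label attribution for real-time bidding. *Manufacturing & Service Operations Management*, doi:10.1287/msom.2021.0611. arXiv:2012.01767.

Byrne CL, Lee JS (2015) Alternating minimization, proximal minimization and optimization transfer are equivalent. arXiv:1512.03034.

Chae M, Walker SG (2016) An EM based iterative method for solving large sparse linear systems. arXiv:1609.00670.

Cover TM (1984) An algorithm for maximizing expected log investment return. *IEEE Transactions on Information Theory* 30(2):369–373.

Csiszár I, Tusnády G (1984) Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement 1:205–237.

Haltmeier M, Leitão A, Resmerita E (2008) On regularization methods of EM-Kaczmarz type. arXiv:0810.3619.

Iusem AN (1992) A short convergence proof of the EM algorithm for a specific Poisson model. *Brazilian Journal of Probability and Statistics* 6(1):57–67.

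Lucy LB (1974) An iterative technique for the rectification of observed distributions. *Astronomical Journal* 79:745–754.

Richardson WH (1972) Bayesian-based iterative method of image restoration. *Journal of the Optical Society of America* 62(1):55–59.

Vardi Y, Shepp LA, Kaufman L (1985) A statistical model for positron emission tomography. *Journal of the American Statistical Association* 80(389):8–20.

Zhao R (2022) Convergence rate analysis of the multiplicative gradient method for PET-type problems. arXiv:2109.05601.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

**Convergence.** The closure $K$ of $\{v_k:k\ge1\}$ is compact, because $\|v_k\|=r$. Let $u$ minimize $L$ on $K$. Since $L(u)\le L(v_1)<\infty$, the valuation $u$ is admissible. The map $T$ is continuous at $u$ and sends iterates to iterates, so $b=Tu$ lies in $K$.

As $L(u)\le L(v_k)<\infty$, Lemma 1 gives

$$
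D(b,v_{k+1})\le D(b,v_k)\qquad\text{for all }k\ge1.
$$

The infimum of this nonincreasing sequence is $0$, because $D(b,\cdot)$ is continuous and vanishes at $b\in K$. Hence $v_k\to b$. Since $b$ is admissible, we also have $\mu^{(k)}\to\mu_b$.

**The limit.** Suppose that $v_1>0$, and now let $u$ be any admissible valuation. Then $D(Tu,v_1)<\infty$. Summing Lemma 1 over $v=v_1,\dots,v_n$ gives

$$
\frac1n\sum_{k=1}^nL(v_k)\le L(u)+\frac{D(Tu,v_1)}{n}. \tag{3}
$$

Letting $n\to\infty$ yields $L(b)\le L(u)$. If $V^{\sf FP}\ge0$, we may take $u=V^{\sf FP}$, whose loss is $0$. Thus $S_b=R$ on $\mathcal H$. Taking differences along each history gives $b=V^{\sf FP}$, and so $\mu_b=\mu^{\sf FP}$. ∎

### A.2. Proof of Lemma 1

Write $b=Tu$. We may assume that $D(b,v)<\infty$, so that $v(g)>0$ whenever $b(g)>0$. For $g\preccurlyeq h$, let $\pi(g,h)=\mathbb P(h)u(g)\rho_u(h)$. Unlabeled sums below run over the pairs with $\pi(g,h)>0$. On these pairs, $b(g)$, $v(g)$, $\rho_u(h)$, $\rho_v(h)$ and $m_v(g)$ are all positive.

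By (1) applied to $\mu_u$, and since $\|b\|=\|Tv\|=r$, the four terms of the lemma are

$$
\begin{aligned}
D(b,Tv)&=\sum\pi\ln\frac{b(g)}{v(g)m_v(g)}, &\qquad L(v)&=\sum\pi\ln\rho_v(h)-r+\|v\|,\\
D(b,v)&=\sum\pi\ln\frac{b(g)}{v(g)}-r+\|v\|, &\qquad L(u)&=\sum\pi\ln\rho_u(h)-r+\|u\|.
\end{aligned} \tag{4}
$$

Put $z(g,h)=\rho_v(h)/\big(\rho_u(h)m_v(g)\big)$. Using $\ln z\le z-1$ and $\sum\pi=r$, we get

$$
D(b,Tv)+L(v)-D(b,v)-L(u)=\sum\pi\ln z+r-\|u\|\le\sum\pi z-\|u\|.
$$

The right side is at most $0$, because (2) gives

$$
\sum\pi z=\sum_{g:\,b(g)>0}\frac{u(g)}{m_v(g)}\sum_{h\succcurlyeq g}\mathbb P(h)\rho_v(h)=\sum_{g:\,b(g)>0}w(g)u(g)\le\|u\|. \tag{5}
$$

This proves the lemma. ∎

### A.3. Proof of Proposition 2

The moment condition implies $r<\infty$. We add $\|v\|<\infty$ to the definition of admissibility. The identities of Section 3 involve only nonnegative terms, so they remain valid, and each $v_k$ is admissible with $\|v_k\|=r$.

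**Lemma 1 still holds.** We may assume that its right side is finite. Each logarithm $\ln y$ in (4) has negative part at most $1/y$. In reading order, the four sums $\sum\pi/y$ are at most $r$, $\|v\|$, $\|v\|$ and $\|u\|$. The sums in (4) are therefore well defined in $(-\infty,\infty]$, and (4) holds. Now multiply

$$
\ln\frac{b(g)}{v(g)m_v(g)}+\ln\rho_v(h)\le\ln\frac{b(g)}{v(g)}+\ln\rho_u(h)+z(g,h)-1
$$

by $\pi(g,h)$, sum, and apply (5).

**The loss tends to its infimum.** Lemma 1 with $u=v_k$ and $v=v_{k+1}$ gives $L(v_{k+1})\le L(v_k)$. Let $\lambda=\lim_k L(v_k)$.

If $u$ is admissible and finitely supported, then $Tu$ is finitely supported, so $D(Tu,v_1)<\infty$. Hence (3) holds and gives $\lambda\le L(u)$. Taking $u$ equal to $1$ on histories of length one and $0$ elsewhere shows that $\lambda\le\mathbb E[d(R(H),1)]<\infty$.

Now let $u$ be any admissible valuation. Define $u_N(g)$ to be $u(g)$ if $|g|<N$, to be $u(g)+1$ if $|g|=N$, and to be $0$ otherwise. Its support is finite because $\mathcal X$ is finite. We have $S_{u_N}=S_u$ on histories shorter than $N$, and $1\le S_{u_N}\le S_u+1$ on all others. Thus $u_N$ is admissible, and

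$$
\lambda\le L(u_N)\le L(u)+\mathbb E\Big[\big(R(H)\ln(1+R(H))+S_u(H)+1\big)\mathbf 1_{\{|H|\ge N\}}\Big].
$$

The last term tends to $0$ by dominated convergence. So $\lambda\le L(u)$ for every admissible $u$.

**Convergence.** Since $v_k(g)\le r/w(g)$ and $\mathcal H$ is countable, every subsequence of $(v_k)$ has a further subsequence that converges coordinatewise. By Fatou's lemma, its limit $b$ satisfies $\|b\|\le r$ and $L(b)\le\lambda$. Hence $b$ is admissible and minimizes $L$ among admissible valuations. It remains to show that any two such minimizers $b$ and $b'$ coincide.

If $R(h)>0$, then $S_b(h)=S_{b'}(h)$. Otherwise $(b+b')/2$ would have a smaller loss, since every term of $L$ is convex and $d(R(h),\cdot)$ is strictly convex.

If $R(h)=0$, then $b(h)=b'(h)=0$. Indeed, replace $b(h)$ by $0$ and add the removed amount to the value of each one-display extension of $h$ in $\mathcal H$. This changes $S_b$ only at $h$, preserves admissibility, and lowers $L$ by $\mathbb P(h)b(h)$. The same argument applies to $b'$.

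Induction on $|h|$ now gives $b=b'$. Therefore $v_k\to b$ coordinatewise. Each label depends on finitely many coordinates and $b$ is admissible, so $\mu^{(k)}\to\mu_b$ coordinatewise. Finally, if $V^{\sf FP}\ge0$, then $V^{\sf FP}$ is admissible and has zero loss, so $b=V^{\sf FP}$ and $\mu_b=\mu^{\sf FP}$. ∎
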